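# Short Proofs of Second-Order Equivalence and Third-Order Identification for Hawkes Processes with a Common Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung and Lee (2026) showed that two event streams reacting to one latent signal at different delays have the mean and Bartlett spectrum of a stable, nonnegative Hawkes process. They also showed that integrated cumulants up to order three generically identify the normalized parameters locally in dimensions two and three. We give shorter proofs of both results at full strength. For the first, each row of the Hawkes kernel is a single Green's function read at shifted arguments. One differential equation then gives the prediction property, and its integral gives stability. For the second, we write the cumulants as a quadratic and a cubic form, and replace exact determinant evaluations by a comparison of monomial coefficients. The same arguments give the counterpart for any number of equally loaded, equal-rate streams, and generic local identification in every dimension $d\ge2$ at every positive mean vector.

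## 1 Introduction

Why should the best linear predictor of a process with no excitation be the intensity of a genuine Hawkes process? Prediction theory supplies a causal kernel, but a Hawkes kernel must also be nonnegative and subcritical. And when two mechanisms do share their second-order structure, why should third cumulants tell their parameters apart?

Jung and Lee (2026) address these questions in their two central results. Their main representation result, Corollary 3, constructs a Hawkes counterpart for a pair of streams with delayed responses. Their Theorem 3 establishes generic local identification. Each rests on a substantial calculation, given in their Appendices A and B. This paper removes both calculations. No statement from their paper or its supplement is assumed.

### 1.1 Related literature

Hawkes (1971a) found the scalar second-order equivalence between self-exciting and Cox processes. The Wiener–Hopf equation for a multivariate kernel comes from Hawkes (1971b) and is developed by Bacry and Muzy (2016). Sinzger-D'Angelo et al. (2024) obtain Hawkes approximations in a random environment by linear filtering. Petrillo (2026) determines when a Hawkes process has the full law of a Cox process, which is a different question from the one treated here.

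The link between covariances, Green's functions and linear prediction is classical (Dolph and Woodbury, 1952). So is the conversion of an integral equation with exponential kernel into a differential equation (Van Trees, 1968). Indexing delayed observations by the time of the signal is used by Zhang et al. (2004) and by Jung and Lee themselves. What we add is the observation that, in these coordinates, a single scalar equation yields both the projection and its Hawkes admissibility.

Integrated Hawkes cumulants were computed from clusters by Jovanović et al. (2015) and used for estimation by Achab et al. (2018). Gilson and Pfister (2020) allow random inputs, and Privault (2021) gives recursions. The Cox-immigration formulas used here are those of Jung and Lee, as is the strategy of proving generic rank at one point. Our contribution is the choice of point and the rank argument there. We know of no earlier proofs of the two results other than theirs.

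### 1.2 Contributions and proof strategy

First, we reprove the delayed counterpart. The original proof introduces a Gaussian surrogate, runs a stationary Kalman filter, solves a time-dependent Riccati equation, and evaluates a fixed-point smoother. It then computes both row sums in closed form and expands the ratio of the cross-masses in a power series. Our proof uses none of these steps. We match derivatives of two elementary functions at two points, and obtain an identity that gives the prediction equation and both row-sum bounds.

Second, we reprove identification. The original proof evaluates a $7\times7$ and a $13\times13$ Jacobian determinant in exact arithmetic; the second value contains a 28-digit factor. We choose a point at which the linearized third-order equations decouple. The argument can be checked by hand and does not depend on the dimension. It therefore also covers $d\ge4$ and every fixed positive mean vector, two cases that the original certificates leave open.

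Section 2 fixes the model, and Sections 3 and 4 contain the two proofs. For completeness, Appendix A derives the cumulant formulas and Appendix B describes the realizable parameters. The exponential-response, proxy and estimation results of Jung and Lee are separate and are not considered.

## 2 Model

Let $N=(N^1,\dots,N^d)$ be a stationary point process. Given the path of a latent signal $Y$, its intensity is
$$
\lambda^i_t=\nu^i_t+\sum_j\int_{(-\infty,t)}\varphi_{ij}(t-s)\,dN^j_s,
\qquad
\nu^i_t=\mu_i+\beta_i\int_{[0,\infty)}Y_{t-u}\,g_i(du).
$$
That is, type-$i$ immigrants arrive at Poisson rate $\nu^i_t$. Each starts an independent cluster, in which a type-$j$ event at time $s$ has type-$i$ children at rate $\varphi_{ij}(t-s)$.

**Assumption 1.** The signal $Y$ is stationary, nonnegative and square integrable. Each $g_i$ is a probability measure, $\mu_i,\beta_i\ge0$, and $\bar\nu_i=\mu_i+\beta_i\mathbb EY_0>0$. The kernels $\varphi_{ij}\in L^1\cap L^2(\mathbb R_+)$ are nonnegative, and $\Phi=\int\varphi$ has spectral radius $\rho(\Phi)<1$.

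This assumption is in force throughout. Put $R=(I-\Phi)^{-1}$. The mean intensity is $\Lambda=R\bar\nu$, and $D_\Lambda=\operatorname{diag}(\Lambda)$. We write $\widehat f(\omega)=\int e^{-i\omega u}f(u)\,du$. The Bartlett spectrum $S$ is the Fourier transform, in the lag $u$, of the covariance measure of $dN_t$ and $dN_{t-u}$.

**Definition 1 (Projected kernel).** Let $\mathcal H_{t-}$ be the closed span in $L^2$ of the centered counts in intervals before $t$. An integrable matrix function $\Psi$ vanishing on $(-\infty,0]$ is the *projected kernel* if $\int\Psi(t-s)(dN_s-\Lambda\,ds)$ is the componentwise orthogonal projection of $\lambda_t-\Lambda$ onto $\mathcal H_{t-}$. We write $\bar\Psi=\int\Psi$.

We use the following classical fact (Hawkes, 1971a,b; Hawkes and Oakes, 1974). If $\Psi\ge0$ is causal and integrable with $\rho(\bar\Psi)<1$, then for each constant baseline $\tilde\mu>0$ there is a stationary Hawkes process with kernel $\Psi$. Its mean and spectrum are
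$$
\Lambda=(I-\bar\Psi)^{-1}\tilde\mu,
\qquad
S=(I-\widehat\Psi)^{-1}D_\Lambda\bigl[(I-\widehat\Psi)^{-1}\bigr]^*.
\tag{1}
$$

## 3 Spurious cross-excitation

In this section $\varphi\equiv0$, so $N$ is a Cox process. Let $\Gamma(u)=\operatorname{Cov}(\lambda_t,\lambda_{t-u})$.

### 3.1 Second-order representation

The standard Wiener–Hopf criterion lets us verify a proposed kernel directly. We include its proof.

**Lemma 1 (Wiener–Hopf criterion).** *Suppose $\Gamma$ is integrable. If $\Psi\in L^1\cap L^2$ vanishes on $(-\infty,0]$ and*
$$
\Gamma(u)-(\Psi*\Gamma)(u)=\Psi(u)D_\Lambda,\qquad u>0,
\tag{2}
$$
*then $\Psi$ is the projected kernel, and $(I-\widehat\Psi)S(I-\widehat\Psi)^*=D_\Lambda$.*

*Proof.* Conditioning on $Y$ shows that $S=D_\Lambda+\widehat\Gamma$, and that $\lambda_t$ has covariance density $\Gamma(u)$ with $dN_{t-u}$. Since $S$ is bounded, approximating $\Psi$ in $L^2$ by step functions shows that the integral in Definition 1 has components in $\mathcal H_{t-}$. The prediction residual has covariance density
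$$
B(u)=\Gamma(u)-(\Psi*\Gamma)(u)-\Psi(u)D_\Lambda
$$
with $dN_{t-u}$. This vanishes for $u>0$, which proves the first claim.

Next,
$$
(I-\widehat\Psi)S(I-\widehat\Psi)^*=(D_\Lambda+\widehat B)(I-\widehat\Psi)^*=D_\Lambda+\widehat G.
$$
Here $G$ is integrable and vanishes for $u>0$, because $B(u)$ and $\Psi(-u)^{\mathsf T}$ both do. The left side is Hermitian, so $G(u)=G(-u)^{\mathsf T}$ almost everywhere. Hence $G=0$. ∎

### 3.2 The exact pure-delay counterpart

Let $d=2$ and $\operatorname{Cov}(Y_0,Y_u)=ve^{-\kappa|u|}$ with $v,\kappa>0$. The streams have a common loading $\beta>0$ and a common mean rate, which in this subsection we denote by the scalar $\Lambda$. Their responses are point masses $g_i=\delta_{\tau_i}$, with $\tau_1=0$ and $\tau_2=\Delta\ge0$. In the notation of Jung and Lee, set
$$
r=\frac{2\beta^2v}{\kappa\Lambda},\quad
a=\kappa\sqrt{1+2r},\quad b=\kappa\sqrt{1+r},\quad
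q=\frac{a-\kappa}2,\quad c=\frac{a+\kappa}2,
$$
$$
D=\cosh b\Delta+\frac cb\sinh b\Delta,\quad
E(t)=\cosh bt+\frac\kappa b\sinh bt,\quad
F_0(t)=\cosh bt+\frac ab\sinh bt .
$$

**Theorem 1 (Jung and Lee, 2026, Corollary 3).**

*(i) For $u>0$, the projected kernel is*
$$
\Psi_{11}(u)=\frac qD\begin{cases}F_0(\Delta-u),&u<\Delta,\\ e^{-a(u-\Delta)},&u\ge\Delta,\end{cases}
\qquad
\Psi_{12}(u)=\frac qD\,e^{-au},
$$
$$
\Psi_{21}(u)=\frac qD\begin{cases}E(u),&u<\Delta,\\ E(\Delta)e^{-a(u-\Delta)},&u\ge\Delta,\end{cases}
\qquad
\Psi_{22}(u)=\frac qD\,E(\Delta)e^{-au}.
$$

*(ii) These entries are nonnegative, and both row sums of $\bar\Psi$ are less than one. The stationary Hawkes process with kernel $\Psi$ and positive baseline $\Lambda(I-\bar\Psi)\mathbf 1$ has the mean and Bartlett spectrum of $N$.*

*(iii) With $x=\kappa\Delta$, $\alpha=\sqrt{1+2r}$ and $b_0=\sqrt{1+r}$,*
$$
\frac{\bar\Psi_{21}}{\bar\Psi_{12}}=Q(r,x):=1+\Bigl(1+\frac{\alpha}{b_0^2}\Bigr)(\cosh b_0x-1)+\frac{\alpha+1}{b_0}\sinh b_0x .
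$$
*For $x>0$, the asymmetry*
$$
\mathcal D(r,x)=\frac{\bar\Psi_{21}-\bar\Psi_{12}}{\bar\Psi_{21}+\bar\Psi_{12}}=\frac{Q-1}{Q+1}
$$
*increases strictly in $r$, with limits $1-e^{-x}$ as $r\downarrow0$ and $1$ as $r\to\infty$. For $x=0$ it vanishes.*

A type-$j$ event at lag $u$ carries information about the signal at lag $u+\tau_j$. Its weight in the predictor should depend only on the latter lag, so we look for a kernel of the form $\Psi_{ij}(u)=f_i(u+\tau_j)$. The number of streams that have already reported on the signal at lag $t$ is
$$
m(t)=\sum_j\mathbf 1_{\{t>\tau_j\}}.
$$

*Proof.* **Step 1: one differential equation.** Define positive, continuous functions $f_1,f_2$ on $\mathbb R$ by the table

| | $t\le0$ | $0\le t\le\Delta$ | $t\ge\Delta$ |
|---|---|---|---|
| $(D/q)f_1(t)$ | $F_0(\Delta)e^{\kappa t}$ | $F_0(\Delta-t)$ | $e^{-a(t-\Delta)}$ |
| $(D/q)f_2(t)$ | $e^{\kappa t}$ | $E(t)$ | $E(\Delta)e^{-a(t-\Delta)}$ |

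The kernel displayed in (i) is exactly $\Psi_{ij}(u)=f_i(u+\tau_j)$ for $u>0$.

Inside the three intervals, $\kappa^2(1+rm)$ equals $\kappa^2$, $b^2$ and $a^2$ respectively. Hence $f_i''=\kappa^2(1+rm)f_i$ there.

Suppose $\Delta>0$. Since $F_0'(0)=a$ and $E'(0)=\kappa$, the derivative $f_1'$ is continuous at $\Delta$ and $f_2'$ is continuous at $0$. At the remaining point $\tau_i$, the derivative $f_i'$ drops by $q/D$ times
$$
\kappa F_0(\Delta)+F_0'(\Delta)=aE(\Delta)+E'(\Delta)
=(a+\kappa)\cosh b\Delta+\frac{a\kappa+b^2}{b}\sinh b\Delta=2cD.
$$
The last equality holds because $2b^2=a^2+\kappa^2$, so that $a\kappa+b^2=2c^2$. The drop is therefore $2cq=\kappa^2r$. If $\Delta=0$, the single drop is $q(\kappa+a)=\kappa^2r$ as well. Thus, as distributions,
$$
\kappa^2f_i-f_i''=\kappa^2r\,(\delta_{\tau_i}-mf_i).
\tag{3}
$$
The function $k(t)=\tfrac12\kappa re^{-\kappa|t|}$ has transform $\kappa^2r/(\kappa^2+\omega^2)$. Taking Fourier transforms in (3) gives
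$$
f_i(t)=k(t-\tau_i)-\int_{\mathbb R}k(t-w)\,m(w)f_i(w)\,dw,\qquad t\in\mathbb R.
\tag{4}
$$

**Step 2: prediction.** We have $\Gamma_{ij}(u)=\Lambda k(u+\tau_j-\tau_i)$. Substituting $w=s+\tau_l$ in each term,
$$
(\Psi*\Gamma)_{ij}(u)
=\Lambda\sum_l\int_0^\infty f_i(s+\tau_l)\,k(u+\tau_j-s-\tau_l)\,ds
=\Lambda\int_{\mathbb R}k(u+\tau_j-w)\,m(w)f_i(w)\,dw .
$$
So the $(i,j)$ entry of (2) is (4) at $t=u+\tau_j$, multiplied by $\Lambda$. Lemma 1 proves (i).

**Step 3: admissibility.** The $i$th row sum of $\bar\Psi$ is $\int mf_i$. Integrating (4) over $\mathbb R$, with $\int k=r$, gives
$$
1-\sum_j\bar\Psi_{ij}=\frac1r\int_{\mathbb R}f_i(t)\,dt>0 .
$$
Since $\Psi\ge0$, it follows that $\rho(\bar\Psi)<1$ and $\Lambda(I-\bar\Psi)\mathbf 1>0$. Comparing (1) with Lemma 1 proves (ii).

**Step 4: direction.** By (i), $\bar\Psi_{12}=q/(aD)$ and
$$
\frac{\bar\Psi_{21}}{\bar\Psi_{12}}=E(\Delta)+a\int_0^\Delta E(t)\,dt .
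\tag{5}
$$
Inserting $\int_0^\Delta E=b^{-1}\sinh b\Delta+\kappa b^{-2}(\cosh b\Delta-1)$ gives the stated $Q$.

Fix $\kappa$ and $\Delta>0$. Both $a$ and $b$ increase strictly with $r$, and $E(t)=\cosh bt+\kappa\int_0^t\cosh bs\,ds$ increases with $b$. Hence (5) increases strictly, and so does $\mathcal D$. As $r\downarrow0$, we have $a\to\kappa$ and $E(t)\to e^{\kappa t}$, so $Q\to2e^x-1$ and $\mathcal D\to1-e^{-x}$. As $r\to\infty$, we have $Q\ge a\Delta\to\infty$, so $\mathcal D\to1$. Finally, $Q=1$ when $\Delta=0$. ∎

Steps 2 and 3 need only a positive, exponentially decaying solution of (3). They do not depend on the number of streams.

**Corollary 1 (Any number of delays).** *For $d$ streams with a common loading, a common mean rate and arbitrary delays $\tau_1,\dots,\tau_d\ge0$, the projected kernel satisfies Theorem 1(ii).*

*Proof.* Let $h_-$ and $h_+$ be the $C^1$ solutions of $h''=\kappa^2(1+rm)h$ that equal $e^{\kappa t}$ near $-\infty$ and $e^{-\kappa\sqrt{1+dr}\,t}$ near $+\infty$, respectively. A solution is convex wherever it is positive. Hence $h_\pm>0$ and $h_-'>0>h_+'$ everywhere. The derivative of $h_-(\min(t,\tau_i))\,h_+(\max(t,\tau_i))$ therefore has a positive drop at $\tau_i$, so a positive multiple $f_i$ of this function solves (3). Apply Steps 2 and 3 to $\Psi_{ij}(u)=f_i(u+\tau_j)$. ∎

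The corollary retains equal loadings and equal rates. It makes no claim about distributed responses.

## 4 Identification

We return to general $d$, $\varphi$ and $g_i$, with $\Lambda$ and $\beta$ vectors. In place of exponential covariance, assume that $\mathbb E|Y_0|^3<\infty$ and that
$$
\sigma^2=\int_{\mathbb R}\operatorname{Cov}(Y_0,Y_u)\,du,
\qquad
s_3=\int_{\mathbb R^2}\operatorname{cum}(Y_0,Y_u,Y_w)\,du\,dw
\tag{6}
$$
converge absolutely, with $\sigma^2>0$. Rescale $Y$ so that $\sigma^2=1$.

### 4.1 Integrated cumulants as forms

Let $C$ and $K$ be the limits, as $T\to\infty$, of $T^{-1}$ times the covariance matrix and the third cumulant tensor of $N((0,T])$. Being symmetric, they are determined by the forms
$$
C[z]=\sum_{i,j} C_{ij}z_iz_j,\qquad K[z]=\sum_{i,j,l} K_{ijl}z_iz_jz_l,\qquad z\in\mathbb R^d .
$$

**Proposition 1 (Integrated cumulants).** *With $y=R^{\mathsf T}z$,*
$$
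C[z]=\sum_i\Lambda_iy_i^2+(\beta\cdot y)^2,
\qquad\text{that is,}\qquad
C=R(D_\Lambda+\beta\beta^{\mathsf T})R^{\mathsf T},
\tag{7}
$$
$$
K[z]=\sum_i\bigl\{3y_i^2(Cz)_i-2\Lambda_iy_i^3\bigr\}+s_3(\beta\cdot y)^3 .
\tag{8}
$$

This is a regrouping of Proposition 2 of Jung and Lee, and Appendix A proves it. The regrouping absorbs their mixed signal–cluster terms into the full covariance $C$. This helps because $C$ has zero derivative along any null direction of the Jacobian.

### 4.2 Local identification from integrated cumulants

Let $\theta=(\Phi,\beta,s_3)$, and let $M_\Lambda(\theta)$ list the distinct entries of $C$ and $K$. Formulas (7) and (8) define this map whenever $I-\Phi$ is invertible.

The *realizable interior* consists of the pairs $(\Lambda,\theta)$ such that $\Lambda$, $\Phi$ and $\beta$ are entrywise positive, $\rho(\Phi)<1$, and $(I-\Phi)\Lambda=\mu+\beta\,\mathbb EY_0$ for some $\mu>0$ and some normalized signal with the given $s_3$. Appendix B shows that this set is open and that its section at every $\Lambda>0$ is nonempty.

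**Theorem 2 (Generic local identification).** *Let $d\ge2$. There is a polynomial $P(\Lambda,\theta)$, with $P(\Lambda,\cdot)\not\equiv0$ for every $\Lambda>0$, such that $\partial_\theta M_\Lambda(\theta)$ has full column rank $d^2+d+1$ at each point of the realizable interior where $P\neq0$. Consequently, for every $\Lambda>0$, the parameter $\theta$ is locally identified from $(\Lambda,C,K)$ outside a proper algebraic set.*

Theorem 3 of Jung and Lee is the case $d\in\{2,3\}$, with almost every $\Lambda$ in place of every $\Lambda$.

*Proof.* Let $J=\partial_\theta M_\Lambda$. Multiplying $\det(J^{\mathsf T}J)$ by a suitable power of $\det(I-\Phi)$ gives a polynomial $P(\Lambda,\theta)$. Where $I-\Phi$ is invertible, $P\ne0$ exactly when $J$ is injective. At such a point, the inverse function theorem applied to a nonsingular square submap shows that $M_\Lambda$ is locally injective.

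It remains to find, for each $\Lambda>0$, one real $\theta$ at which $J$ is injective. This point need not be realizable, since its only role is to show that a polynomial is not identically zero. Choose
$$
\beta=\mathbf 1,\qquad s_3=0,\qquad
R=(D_\Lambda+I)(D_\Lambda+\mathbf 1\mathbf 1^{\mathsf T})^{-1},\qquad \Phi=I-R^{-1}.
$$
By (7), $Cz=R(D_\Lambda+\mathbf 1\mathbf 1^{\mathsf T})y=(D_\Lambda+I)y$. Thus
$$
(Cz)_i-\Lambda_iy_i=y_i .
\tag{9}
$$

Let $(\dot\Phi,\dot\beta,\dot s_3)$ lie in the kernel of $J$, and let dots denote derivatives in this direction with $z$ fixed. Since $\dot R=R\dot\Phi R$, we have $\dot y=Ay$ with $A=R^{\mathsf T}\dot\Phi^{\mathsf T}$. The derivative of $\beta\cdot y$ is $\gamma\cdot y$, where $\gamma=\dot\beta+A^{\mathsf T}\mathbf 1$.

Differentiate (7) and (8), using $\dot C=0$, $\dot K=0$, $s_3=0$ and (9). The result is
$$
\sum_i\Lambda_iy_i(Ay)_i+(\mathbf 1\cdot y)(\gamma\cdot y)=0,
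\tag{10}
$$
$$
6\sum_{i,j}A_{ij}\,y_i^2y_j+\dot s_3\,(\mathbf 1\cdot y)^3=0 .
\tag{11}
$$
Because $R$ is invertible, both identities hold for all $y\in\mathbb R^d$.

The coefficients of $y_i^3$ and $y_i^2y_j$ in (11) give
$$
A_{ii}=-\dot s_3/6,\qquad A_{ij}=-\dot s_3/2\quad(i\ne j).
$$
At $y=(1,-1,0,\dots,0)$, identity (10) now reads $(\Lambda_1+\Lambda_2)\dot s_3/3=0$. Hence $\dot s_3=0$ and $A=0$, and then (10) forces $\gamma=0$. Therefore $\dot\Phi=0$ and $\dot\beta=0$, so $J$ is injective. ∎

As in the original theorem, the conclusion is local and concerns the integrated parameters only. It does not recover kernel shapes or response measures.

## 5 Conclusion

The delayed counterpart rests on equation (3). Its solutions are positive, their shifts solve the Wiener–Hopf equation, and their integrals measure how far the row sums fall below one. Identification rests on writing the third cumulant in terms of the full covariance, after which one choice of $R$ separates the linearized equations. Neither argument grows with the number of streams. Admissibility for unequal rates or loadings, and global identification, are not settled here.

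## Appendix A. Derivation of the integrated cumulants

*Proof of Proposition 1.* Fix $z$ and give each type-$i$ event the weight $z_i$. Products, powers and exponentials of vectors are taken componentwise.

**One cluster.** Let $L_j$ and $W_j$ be the size and total weight of a cluster with a type-$j$ root, the root included. Put $\zeta=2R^{\mathsf T}\mathbf 1$, so that $\zeta=2\cdot\mathbf 1+\Phi^{\mathsf T}\zeta$. For small $\varepsilon>0$,
$$
\varepsilon\mathbf 1+\Phi^{\mathsf T}(e^{\varepsilon\zeta}-\mathbf 1)\le\varepsilon\zeta .
$$
Induction on the number of generations gives $\mathbb Ee^{\varepsilon L_j}\le e^{\varepsilon\zeta_j}$. Hence the moment vectors $\xi_n=(\mathbb EW_j^n)_j$ are finite.

The variable $W_j-z_j$ is compound Poisson, with $n$th cumulant $(\Phi^{\mathsf T}\xi_n)_j$. Expressing the first three cumulants through moments and solving gives
$$
\xi_1=y,\qquad \xi_2=R^{\mathsf T}y^2,\qquad \xi_3=R^{\mathsf T}(3y\xi_2-2y^3).
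\tag{12}
$$

**A long window.** Let $W_j(s)$ be the weight falling in $(0,T]$ when the root is placed at time $s$. Given $Y$, the $n$th cumulant of $z\cdot N((0,T])$ is
$$
V_n=\sum_j\int\nu^j_s\,\mathbb E[W_j(s)^n]\,ds .
$$
For a function $f$ depending on $T$ and a constant $\ell$, write $f\approx\ell$ if $f$ is bounded uniformly in $T$ and $\|f-\ell\mathbf 1_{(0,T]}\|_1=o(T)$.

A shift by $u\ge0$ changes $\mathbf 1_{(0,T]}$ by $2\min(u,T)$ in $L^1$. If $u_1,\dots,u_{L_j}$ are the lags of the cluster's events from its root, it follows that
$$
\int\bigl|W_j(s)^n-W_j^n\mathbf 1_{(0,T]}(s)\bigr|\,ds
\le 2n\|z\|_\infty^nL_j^{\,n-1}\sum_l\min(u_l,T).
$$
After division by $T$, the right side tends to zero and is bounded by a constant times $L_j^n$. Dominated convergence gives $\mathbb E[W_j(\cdot)^n]\approx(\xi_n)_j$. By the same shift bound, averaging over shifts with law $g_j$ preserves the relation $\approx$. Therefore $T^{-1}\mathbb EV_n\to\bar\nu\cdot\xi_n$, and
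$$
V_n-\mathbb EV_n=\int(Y_s-\mathbb EY_0)\,\eta_n(s)\,ds,
\qquad
\eta_n(s)=\sum_j\beta_j\int\mathbb E[W_j(s+u)^n]\,g_j(du)\approx\beta\cdot\xi_n .
$$
In particular,
$$
\frac{\operatorname{cum}_3(V_1)}T=\int_{\mathbb R^2}\operatorname{cum}(Y_0,Y_u,Y_w)\Bigl\{\frac1T\int\eta_1(s)\eta_1(s+u)\eta_1(s+w)\,ds\Bigr\}du\,dw .
$$
The expression in braces is uniformly bounded and tends to $(\beta\cdot y)^3$ for each $(u,w)$. By absolute convergence in (6), the limit is $s_3(\beta\cdot y)^3$. The same argument with two factors gives $T^{-1}\operatorname{Cov}(V_1,V_n)\to(\beta\cdot y)(\beta\cdot\xi_n)$.

**Removing the conditioning.** By the law of total cumulance (Brillinger, 1969), the second and third cumulants of $z\cdot N((0,T])$ are
$$
\mathbb EV_2+\operatorname{Var}V_1
\qquad\text{and}\qquad
\mathbb EV_3+3\operatorname{Cov}(V_1,V_2)+\operatorname{cum}_3(V_1).
$$
Divide by $T$, pass to the limit, and use (12) together with $R\bar\nu=\Lambda$. The first expression gives (7). The second gives
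$$
K[z]=3\,\xi_2\cdot(D_\Lambda+\beta\beta^{\mathsf T})y-2\Lambda\cdot y^3+s_3(\beta\cdot y)^3 .
$$
Since $\xi_2=R^{\mathsf T}y^2$, the first term equals $3y^2\cdot Cz$. This is (8). ∎

## Appendix B. Realizability

We use the two-state chain of Jung and Lee, with an adjustable height. Let $Y$ be a stationary Markov chain on $\{0,h\}$ with $\mathbb P(Y_0=h)=p\in(0,1)$ and total switching rate $\kappa$. For $Z=Y-hp$ and $s\le t$,
$$
\mathbb E[Z_t\mid Z_s]=e^{-\kappa(t-s)}Z_s,\qquad Z_t^2=h(1-2p)Z_t+h^2p(1-p).
$$
So for $t_1\le t_2\le t_3$,
$$
\mathbb EZ_{t_1}Z_{t_2}=h^2p(1-p)e^{-\kappa(t_2-t_1)},\qquad
\mathbb EZ_{t_1}Z_{t_2}Z_{t_3}=h^3p(1-p)(1-2p)e^{-\kappa(t_3-t_1)}.
$$
Take $\kappa=2h^2p(1-p)$. Integrating over the two and six time orderings, respectively, gives
$$
\sigma^2=1,\qquad s_3=\frac{3(1-2p)}{2hp(1-p)} .
$$
For each $h>0$, the value $s_3$ ranges over all of $\mathbb R$ as $p$ varies, while $\mathbb EY_0<h$. Whenever $(I-\Phi)\Lambda>0$, a small $h$ therefore makes $\mu=(I-\Phi)\Lambda-\beta\,\mathbb EY_0$ positive. The realizable interior is thus exactly
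$$
\{(\Lambda,\Phi,\beta,s_3):\ \Lambda,\Phi,\beta>0,\ \ \rho(\Phi)<1,\ \ (I-\Phi)\Lambda>0,\ \ s_3\in\mathbb R\}.
$$
This set is open. Its section at any $\Lambda>0$ is nonempty, as one sees by taking $\Phi$ small. In particular, the exceptional set of Theorem 2 is Lebesgue null and nowhere dense in each section.
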